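# Spans, spanning trees, and the limits of hinge-loss guarantees for ranking on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalization bounds of Agarwal (2010) for ranking on graphs depend on the graph through the largest diagonal entry of its kernel. We determine how far such guarantees can be improved on each individual graph. Suppose a learner receives $m$ independent weighted preferences from an arbitrary distribution, and some function of norm at most $B$ has hinge error at most $h$. We show that for every graph kernel the minimax expected ranking error is $h+B\sqrt{Q_m}/m$, up to universal constant factors. Here $Q_m$ is the largest sum of squared leave-one-out distances among $m$ vertex pairs in feature space. Agarwal's algorithm attains this bound when suitably tuned. Randomizing its regularization parameter brings the coefficient of $h$ down to the optimal value $1$, at the cost of a square-root logarithmic factor in the second term. For the unnormalized Laplacian of a connected undirected graph, $Q_m$ is, up to constants, the weight of the heaviest minimum spanning tree on at most $m+1$ vertices in the effective resistance metric. When the examples are vertices with real-valued labels, the same minimax formula holds to within a factor $O(\sqrt{\log m})$.

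**Keywords** Graphs · Ranking · Minimax lower bounds · Leave-one-out analysis · Effective resistance

## 1 Introduction

Prioritizing the proteins of an interaction network, or the compounds of a similarity graph, requires extending a few observed preferences to a whole graph. Agarwal (2010) proposed doing this by minimizing a hinge ranking loss, in which the required margin of a preference equals its penalty, together with a Laplacian regularizer. The accompanying generalization bound is governed by the largest diagonal entry $\kappa$ of the kernel. For connected undirected graphs, that paper also shows $\kappa\le\rho d/w_{\min}$, where $\rho$ is the diameter, $d$ the maximum degree, and $w_{\min}$ the least edge weight.

The analysis of pairwise learning has been studied extensively (Clémençon et al. 2008; Agarwal and Niyogi 2009; Lei et al. 2020). If some function of norm $B$ has hinge error $h$, this line of work gives expected ranking error

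$$h+O\big(B\sqrt{\kappa/m}\big) \tag{1}$$

from $m$ examples. Faster rates for hinge-loss methods are available under noise conditions (Blanchard et al. 2008; Lei and Shi 2023). Margin lower bounds (Hanneke and Kontorovich 2019; Grønlund et al. 2020) choose a worst-case feature space, and so leave open what is possible on a given graph.

In this paper we answer that question for every graph kernel, including the Laplacian kernel of a directed graph. Our results concern expected error, and are stated in terms of a geometric quantity $Q_m\le4\kappa m$.

1. **A lower bound.** From $m$ independent preferences, no learner can guarantee error below $B\sqrt{Q_m}/(32m)$, even when $h=0$. From $m$ labeled vertices, the same holds up to a factor $O(\sqrt{\log m})$.
2. **Its tightness.** From $m$ independent preferences with arbitrary noise, Agarwal's algorithm with a suitable regularization parameter has error at most $2h+16B\sqrt{Q_m}/m$. A random parameter replaces $2h$ by $h$, and multiplies the second term by a square-root logarithmic factor.
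3. **Its value.** For the unnormalized Laplacian of a connected undirected graph, $Q_m$ is equivalent to a spanning tree weight in the resistance metric. On the $n$-cycle the second term is thus of order $B\sqrt n/m$, which is smaller than that in (1) by a factor $\sqrt m$. On an explicit family of trees, in contrast, no learner can improve the dependence on $\rho d$.

The closest earlier idea is the *span* of a support vector, introduced by Vapnik and Chapelle (2000). Their leave-one-out bound involves the largest constrained span and the diameter of the data. Their finer expression, in terms of individual spans, assumes that deleting an example leaves the set of support vectors unchanged. We prove a bound by a sum of squared spans without that assumption. Other leave-one-out bounds use the kernel diagonal (Zhang 2003) or count support vectors, which introduces the rank of the kernel. Like van der Hoeven (2020) in online classification, we compare the true error of the learner with the surrogate error of a competitor.

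Three other results are related. Long et al. (2024) give spectral bounds for noiseless kernel regression under a fixed input distribution. Herbster (2008) uses covering numbers of the resistance metric to bound mistakes in online vertex classification. Saha et al. (2019) bound the number of uniformly sampled, unweighted preferences that suffice to rank a graph, using orthonormal representations.

Section 2 sets out the problem. Section 3 proves the lower bounds, and Sect. 4 the matching upper bounds. Section 5 evaluates them for Laplacian kernels, and Sect. 6 lists the gaps that remain. The geometric proofs are in the appendices.

## 2 Problem formulation

Let $G=(V,E,w)$ be a weighted graph on $n$ vertices, and let $\mathbf K$ be any positive semi-definite matrix indexed by $V$. The main cases are the pseudo-inverses of the unnormalized Laplacian $\mathbf L=\mathbf D-\mathbf W$, the normalized Laplacian $\widetilde{\mathbf L}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$, and the directed Laplacian of Chung (2005). Write $\kappa=\max_vK_{vv}$.

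Let $\mathcal H$ be the column space of $\mathbf K$, with inner product $\langle f,g\rangle=f^T\mathbf K^+g$. The *pair vector* $x_{uv}=\mathbf K(\mathbf e_u-\mathbf e_v)$ satisfies $\langle f,x_{uv}\rangle=f(u)-f(v)$ for $f\in\mathcal H$. We assume that some pair vector is nonzero.

A *preference* is a triple $(u,v,\tau)\in V\times V\times[0,\infty)$. It asks that $u$ be ranked above $v$, with penalty $\tau$. The ranking loss and hinge loss of $f:V\to\mathbb R$ on this preference are

$$\ell=\tau\Big(\mathbf I_{\{f(u)<f(v)\}}+\tfrac12\mathbf I_{\{f(u)=f(v)\}}\Big),\qquad \ell_{\mathsf h}=\big(\tau-(f(u)-f(v))\big)_+ .$$

For a distribution $\mathcal D$ on preferences with $\mathbf E\tau<\infty$, their expectations are denoted by $\mathrm{er}(f)$ and $\mathrm{er}^{\mathsf h}(f)$. Given a list $\Gamma$ of preferences, the *graph ranking algorithm* (Agarwal 2010, Eqs. (14)–(16)) returns

$$f_{\Gamma,\lambda}=\arg\min_{f\in\mathcal H}\Big[\widehat{\mathrm{er}}^{\mathsf h}_\Gamma(f)+\lambda\|f\|^2\Big], \tag{2}$$

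where $\widehat{\mathrm{er}}^{\mathsf h}_\Gamma$ is the average hinge loss on $\Gamma$. We consider two ways of generating data.

*Example 1* (Independent Preferences) The learner receives $m$ independent draws from $\mathcal D$.

*Example 2* (Real-Valued Labels) The learner receives $m$ independent draws $(v,y)$ from a distribution on $V\times\mathbb R$. Two draws $(v,y),(v',y')$ yield a preference for the vertex with the larger label, with penalty $|y-y'|$. Equal labels yield the null preference $(v,v,0)$. Errors are measured under the resulting distribution $\mathcal D$.

For $h\ge0$ and $B>0$, the minimax error in Example 1 is

$$\mathcal M_m(h,B)=\inf_{\hat f}\ \sup_{\mathcal D}\ \mathbf E\,\mathrm{er}(\hat f).$$

The supremum is over all $\mathcal D$ for which some $f\in\mathcal H$ has $\|f\|\le B$ and $\mathrm{er}^{\mathsf h}(f)\le h$. The infimum is over all learners. They may be randomized, may know $\mathbf K$, $h$ and $B$, and may output any function on $V$. We define $\mathcal M^{\mathrm{lab}}_m(h,B)$ in the same way for Example 2.

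For a finite family of vectors $(x_i)_{i\in I}$, the *span* $\sigma_i(I)$ is the distance from $x_i$ to the linear hull of the other members. Put

$$Q(I)=\max_{F\subseteq I}\ \sum_{i\in F}\sigma_i(F)^2 .$$

Let $Q_m$ be the maximum of $Q(I)$ over families of at most $m$ pair vectors. Let $P_m$ be the same maximum over families $x_{v_1o},x_{v_2o},\dots$ with a common endpoint $o$. Finally, set

$$r_m=B\sqrt{Q_m}/m .$$

Deleting a member of a family cannot decrease the spans of the others. By deleting members of span zero, we may therefore take maximizing families to be linearly independent. By deleting a member of least span, we see that $Q_m/m$ is non-increasing. Hence

$$Q_1\le P_m\le Q_m\le mQ_1\le4\kappa m. \tag{3}$$

A linearly independent family has a dual basis $(g_i)$ in its linear hull, with $\langle g_i,x_j\rangle=\mathbf I_{\{i=j\}}$ and $\|g_i\|=1/\sigma_i(I)$. The notation $\asymp$ means equality up to universal constant factors.

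## 3 Lower bounds for every graph

The construction uses rarely sampled examples, in the manner of Ehrenfeucht et al. (1989). Since the loss ties the margin to the penalty, each example can be given its own scale. We make that scale proportional to its squared span.

**Theorem 1** (Lower Bound for Graph Ranking) *For every kernel $\mathbf K$ and all $m\ge1$, $h\ge0$, $B>0$,*

$$\mathcal M_m(h,B)\ge\max\Big\{\frac h2,\ \frac{B\sqrt{Q_m}}{32m}\Big\},\qquad 
\mathcal M^{\mathrm{lab}}_m(h,B)\ge\max\Big\{\frac h2,\ \frac{B\sqrt{P_m}}{32m}\Big\}.$$

*The bound involving $P_m$ holds already for $h=0$ and labels in $[0,M]$, whenever $M\ge BQ_1/\sqrt{P_m}$. If $h\le B\sqrt{Q_1}$, then also $\mathcal M_m(h,B)\ge h$.*

*Proof* Let $x_i=x_{u_iv_i}$, for $1\le i\le k\le m$, be a linearly independent family with spans $\sigma_i$ satisfying $\sum_i\sigma_i^2=Q_m$. Let $(g_i)$ be its dual basis. For $s\in\{\pm1\}^k$ put

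$$\tau_i=\frac{B\sigma_i^2}{2\sqrt{Q_m}},\qquad f_s=\sum_is_i\tau_ig_i .$$

Let $\mathcal D_s$ give mass $1/(2m)$ to $(u_i,v_i,\tau_i)$ if $s_i=1$, and to $(v_i,u_i,\tau_i)$ if $s_i=-1$. The remaining mass goes to a null preference. Then $f_s$ has hinge error zero under $\mathcal D_s$.

For uniform $s$ we have $\mathbf E\|f_s\|^2=\sum_i\tau_i^2/\sigma_i^2=B^2/4$. Call $s$ *admissible* if $\|f_s\|\le B$. By Markov's inequality, at least three quarters of all $s$ are admissible.

Fix $i$, and let $s'$ be $s$ with its $i$th sign reversed. For at least half of all $s$, both $s$ and $s'$ are admissible. With probability at least $1/2$ the sample misses the $i$th preference, and on this event it has the same law under $\mathcal D_s$ and $\mathcal D_{s'}$. The losses of any function on the two orientations of that preference add up to $\tau_i$. So every learner satisfies

$$2^{-k}\sum_{s\text{ admissible}}\mathbf E\,\mathrm{er}_{\mathcal D_s}(\hat f)\ \ge\ \sum_i\frac12\cdot\frac12\cdot\frac1{2m}\cdot\frac{\tau_i}2=\frac{B\sqrt{Q_m}}{32m}.$$

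For labels, start instead from a family $x_{v_io}$ attaining $P_m$, and define $\tau_i$ and $f_s$ with $P_m$ in place of $Q_m$. Give mass $1/(2m)$ to each $(v_i,M/2+s_i\tau_i)$ and the rest to $(o,M/2)$. The labels lie in $[0,M]$ because $\sigma_i^2\le Q_1$. They differ from $f_s$ by a constant, so $f_s$ again has hinge error zero. A test pair equals $\{v_i,o\}$ with probability at least $1/(2m)$, and the sample misses $v_i$ with probability at least $1/2$. The same calculation therefore applies.

For the bounds $h/2$, use a single vertex whose label is $0$ or $2h$ with equal probability, or the induced distribution on preferences. Every function then has hinge error $h$ and ranking error $h/2$.

Finally, suppose $h\le B\sqrt{Q_1}$, and choose $u,v$ with $\|x_{uv}\|^2=Q_1$. Give mass $1-\varepsilon$ to $(u,v,h)$ and mass $\varepsilon$ to $(v,u,h(1-\varepsilon)/\varepsilon)$. The function $hx_{uv}/Q_1$ has norm at most $B$ and hinge error $h$. Every function has ranking error $(1-\varepsilon)h$. Let $\varepsilon\to0$. □

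This places a direct limit on the generalization bound of Agarwal (2010, Theorem 2). Let $f_R$ be the output of (2) on all pairs of a sample $R$ of $m$ vertices with labels in $[0,M]$. Let $\widehat{\mathrm{er}}^\gamma_R(f)$ be the average of $\min\{\tau,(\tau-(f(u)-f(v))/\gamma)_+\}$ over those pairs. That theorem bounds $\mathrm{er}(f_R)-\widehat{\mathrm{er}}^\gamma_R(f_R)$ by $32\kappa/(\gamma\lambda m)$ plus a confidence term.

**Corollary 1** (Lower Bound on the Generalization Gap) *Let $m\ge2$, $\lambda>0$, $0<\gamma\le1$ and $M\ge\kappa/(16\lambda m)$. For every kernel there is a distribution on $V\times[0,M]$ with*

$$\mathbf E\big[\mathrm{er}(f_R)-\widehat{\mathrm{er}}^\gamma_R(f_R)\big]\ge\frac{P_m}{4096\,\lambda m^2}.$$

*Proof* Apply Theorem 1 with $h=0$ and $B=\sqrt{P_m}/(64\lambda m)$; its condition on $M$ holds by (3). Comparing $f_R$ with $f_s$ in (2) gives $\widehat{\mathrm{er}}^\gamma_R(f_R)\le\widehat{\mathrm{er}}^{\mathsf h}_R(f_R)\le\lambda B^2$. Subtract this from $B\sqrt{P_m}/(32m)$. □

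The condition on $M$ holds whenever Agarwal's bound is non-vacuous. If distinct labels are required, one can add arbitrarily small independent noise to them. This changes the bounds, and the label range, by arbitrarily small amounts.

## 4 Tightness of the lower bounds

Write $J(\lambda)=\inf_{f\in\mathcal H}[\mathrm{er}^{\mathsf h}(f)+\lambda\|f\|^2]$.

**Theorem 2** (Span Bound for Graph Ranking) *Let $\Gamma$ consist of $m$ independent preferences from any distribution $\mathcal D$. For every kernel and every $\lambda>0$,*

$$\mathbf E\,\mathrm{er}(f_{\Gamma,\lambda})\le2J(\lambda)+\frac{32\,Q_m}{\lambda m^2}. \tag{4}$$

*If $0<\varepsilon<1$ and $\lambda'$ is uniform on $[\varepsilon\lambda,\lambda]$, independently of $\Gamma$, then*

$$\mathbf E\,\mathrm{er}(f_{\Gamma,\lambda'})\le\frac1{1-\varepsilon}\Big(J(\lambda)+\frac{32\,Q_m\ln(1/\varepsilon)}{\lambda m^2}\Big). \tag{5}$$

The idea is as follows. When an example on the margin is deleted, the other examples on the margin resist the resulting change in the solution. The change is therefore an approximate dual vector for the deleted example. The next lemma turns approximate dual vectors into a subfamily with large spans. It is a weighted selection result in the spirit of restricted invertibility (Bourgain and Tzafriri 1987), and is proved in Appendix A.

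**Lemma 1** (Selection) *Let $(x_i)_{i\in I}$ and $(g_i)_{i\in I}$ be finite families of vectors, and let $\omega_i>0$ and $p_i\in[0,1]$. Suppose that for all $i$,*

$$\langle g_i,x_i\rangle=1,\qquad \omega_i\|g_i\|^2+\sum_{j\ne i}p_j|\langle g_i,x_j\rangle|\le1 .$$

*Then $\sum_ip_i\omega_i\le\frac{64}3Q(I)$.*

Fix $N$ preferences, with pair vectors $x_i$ and penalties $\tau_i$. For $\nu>0$ let

$$\Phi(\nu)=\min_{f\in\mathcal H}\Big[\sum_{i=1}^N(\tau_i-\langle f,x_i\rangle)_++\frac\nu2\|f\|^2\Big],$$

and let $f_\nu$ be the minimizer. Let $\Psi_i$ be the objective with the $i$th term removed, and let $f^{(i)}$ be its minimizer. Let $\ell_i$ be the ranking loss of $f^{(i)}$ on the $i$th preference.

**Lemma 2** (Leave-One-Out Bound)

$$\sum_{i=1}^N\ell_i\le\Phi(\nu)+\frac\nu2\|f_\nu\|^2+\frac{64\,Q_N}\nu .$$

*Proof* Write $f=f_\nu$ and $\xi_i=\tau_i-\langle f,x_i\rangle$. By optimality, $\nu f=\sum_i\alpha_ix_i$, where $\alpha_i\in[0,1]$ is a subgradient of $(\cdot)_+$ at $\xi_i$. Since $\alpha_i\xi_i=(\xi_i)_+$,

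$$\sum_i\alpha_i\tau_i=\sum_i(\xi_i)_++\nu\|f\|^2=\Phi(\nu)+\frac\nu2\|f\|^2. \tag{6}$$

If $\alpha_i=0$, then $f^{(i)}=f$ and $\xi_i\le0$, so $\ell_i=0$. In all cases $\ell_i\le\tau_i$. With $I=\{i:0<\alpha_i<1,\ \ell_i>0\}$, it follows that

$$\sum_i\ell_i\le\sum_i\alpha_i\tau_i+\sum_{i\in I}(1-\alpha_i)\tau_i. \tag{7}$$

Note that $\xi_j=0$ and $\tau_j>0$ for $j\in I$.

Fix $i\in I$, and put $\delta=f-f^{(i)}$ and $t_j=\langle\delta,x_j\rangle$. Since $\langle f^{(i)},x_i\rangle\le0$, we have $t_i\ge\tau_i$. Strong convexity of $\Psi_i$ and the identity $\nu\langle f,\delta\rangle=\sum_j\alpha_jt_j$ give

$$-\frac\nu2\|\delta\|^2\ge\Psi_i(f-\delta)-\Psi_i(f)=\frac\nu2\|\delta\|^2-\alpha_it_i+\sum_{j\ne i}\big[(\xi_j+t_j)_+-(\xi_j)_+-\alpha_jt_j\big].$$

Every bracket is non-negative. For $j\in I$ the bracket is at least $\min(\alpha_j,1-\alpha_j)|t_j|$. Setting $g_i=\delta/t_i$ and dividing by $t_i$, we obtain $\langle g_i,x_i\rangle=1$ and

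$$\nu\tau_i\|g_i\|^2+\sum_{j\in I\setminus\{i\}}\min(\alpha_j,1-\alpha_j)\,|\langle g_i,x_j\rangle|\le\alpha_i. \tag{8}$$

Partition $I$ into the sets $I_k=\{i\in I:2^{-k-1}<\alpha_i\le2^{-k}\}$, $k\ge0$. On $I_0$, inequality (8) lets us apply Lemma 1 with $p_i=1-\alpha_i$ and $\omega_i=\nu\tau_i$. On $I_k$ with $k\ge1$, we multiply (8) by $2^k$ and apply Lemma 1 with $p_i=1/2$ and $\omega_i=2^k\nu\tau_i$. Summing the conclusions gives

$$\sum_{i\in I}(1-\alpha_i)\tau_i\le\frac{64Q_N}{3\nu}\Big(1+\sum_{k\ge1}2^{1-k}\Big)=\frac{64Q_N}\nu .$$

Combine this with (6) and (7). □

*Proof of Theorem 2* Draw $N=m+1$ independent preferences and put $\nu=2\lambda m$. Each $f^{(i)}$ is the output of (2) on the other $m$ preferences, so $\mathbf E\,\mathrm{er}(f_{\Gamma,\lambda})=\frac1N\mathbf E\sum_i\ell_i$. Evaluating the objective at a fixed function, and using $Q_N/N\le Q_m/m$, we have

$$\frac{\mathbf E\,\Phi(\nu)}N\le J(\lambda),\qquad\frac{64Q_N}{N\nu}\le\frac{32Q_m}{\lambda m^2}.$$

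Since $\frac\nu2\|f_\nu\|^2\le\Phi(\nu)$, Lemma 2 gives (4).

The function $\Phi$ is concave, and $\frac12\|f_\nu\|^2$ is a supergradient at $\nu$. Hence $\Phi(\nu)+\frac\nu2\|f_\nu\|^2$ is almost everywhere the derivative of the locally Lipschitz function $\nu\Phi(\nu)$. As $\Phi\ge0$, its average over $[\varepsilon\nu,\nu]$ is at most $\Phi(\nu)/(1-\varepsilon)$. The average of $1/\nu'$ over $\nu'\in[\varepsilon\nu,\nu]$ is $\ln(1/\varepsilon)/((1-\varepsilon)\nu)$. Averaging Lemma 2 now gives (5). □

Together, Theorems 1 and 2 give our main result.

**Theorem 3** (Minimax Error of Graph Ranking) *For every kernel and all $m\ge1$, $h\ge0$, $B>0$, the minimax error from independent preferences satisfies*

$$\max\Big\{\frac h2,\frac{r_m}{32}\Big\}\le\mathcal M_m(h,B)\le\min\Big\{2h+16r_m,\ \ h+18r_m\sqrt{\ln(3+h/r_m)}\Big\}.$$

*In particular, $\mathcal M_m(h,B)\asymp h+B\sqrt{Q_m}/m$. For real-valued labels and $m\ge2$,*

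$$\max\Big\{\frac h2,\frac{r_m}{182\sqrt{1+\ln m}}\Big\}\le\mathcal M^{\mathrm{lab}}_m(h,B)\le2h+48r_m .$$

*Proof* We have $J(\lambda)\le h+\lambda B^2$. Taking $\lambda=4r_m/B^2$ in (4) gives $2h+16r_m$.

In (5), take $\varepsilon=1/(3+h/r_m)$ and $\lambda=r_m\sqrt{32\ln(1/\varepsilon)}/B^2$. Then $h/(1-\varepsilon)\le h+r_m$ and $1/(1-\varepsilon)\le3/2$. The error is therefore at most $h+r_m+3r_m\sqrt{32\ln(1/\varepsilon)}$, which gives the second upper bound.

For labels, run (2) on $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of examples; these are independent preferences.

The lower bounds follow from Theorem 1 and the inequality

$$Q_m\le32(1+\ln m)P_m, \tag{9}$$

which is proved in Appendix C. □

When $h\le B\sqrt{Q_1}$ we have $h/r_m\le m$, and so

$$h\le\mathcal M_m(h,B)\le h+18r_m\sqrt{\ln(m+3)}.$$

In this range the coefficient $1$ of $h$ is optimal. Moreover, the excess over $h$ under arbitrary noise is at most $O(\sqrt{\log m})$ times the noiseless minimax error.

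## 5 Spanning tree bounds for Laplacian kernels

Let $G$ be connected and undirected, and let $\mathrm{res}(u,v)$ denote effective resistance, which is a metric on $V$. For $S\subseteq V$, let $\mathrm{mst}(S)$ be the weight of a minimum spanning tree of $S$ in this metric. Define

$$T_m=\max_{|S|\le m+1}\mathrm{mst}(S).$$

The quantity $\mathrm{mst}(V)$ was studied by Coppersmith et al. (1996) in connection with random walks. Each edge has effective resistance at most $1/w_{\min}$, so $T_m\le\min\{m\rho,\,2n\}/w_{\min}$. For the second bound, visit $S$ in the order of a tour around a spanning tree of $G$.

**Theorem 4** (Spanning Tree Bound for Connected, Undirected Graphs) *Let $G$ be connected and undirected, with maximum weighted degree $d$.*

*(a) For $\mathbf K=\mathbf L^+$,*

$$T_m/9\le Q_m\le2000\,T_m,\qquad\text{and hence}\qquad\mathcal M_m(h,B)\asymp h+\frac{B\sqrt{T_m}}m .$$

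*(b) For $\mathbf K=\widetilde{\mathbf L}^+$, we have $Q_m\le48(1+\ln m)\,dT_m$. If $G$ is regular, then $Q_m\asymp dT_m$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. The directed Laplacian of a walk with transition probabilities $p(u,v)$ and stationary law $\pi$ is the normalized Laplacian for the symmetric weights $(\pi_up(u,v)+\pi_vp(v,u))/2$. Part (b) thus applies to it through that weighted graph.

The following examples use unit weights and $\mathbf K=\widetilde{\mathbf L}^+$.

*Example 3* (Cycles) On the $n$-cycle, $T_m\asymp n$ for all $m$. By (3), $P_m\asymp Q_m\asymp n$. For $m\ge2$ the minimax error is therefore of order $h+B\sqrt n/m$ in both sampling models. Since $\kappa\asymp n$, the bound (1) gives only $h+O(B\sqrt{n/m})$.

*Example 4* (Two-Dimensional Tori) On the $\sqrt n\times\sqrt n$ torus, $\mathrm{res}(u,v)\asymp\log(1+\mathrm{dist}(u,v))$. Let $m\le n/2$. Any $m+1$ vertices have a spanning tree of total graph distance $O(\sqrt{mn})$, and some $m+1$ vertices are pairwise $\Omega(\sqrt{n/m})$ apart. Concavity of the logarithm gives $T_m\asymp m\log(n/m)$. Hence $\mathcal M_m(h,B)\asymp h+B\sqrt{\log(n/m)/m}$.

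*Example 5* (Trees on Which the Diameter Bound Is Optimal) Let $d\ge3$ and $b=\lceil\log_2(m+1)\rceil$, and let $l\ge b+1$. Take a complete binary tree of depth $b$, and attach a path of $l$ edges to each of $m+1$ of its leaves. Call the far ends of these paths $v_0,\dots,v_m$, and attach $d-1$ pendant vertices to each. The resulting tree has maximum degree $d$ and diameter $\rho\le4l$.

Let $\phi_i$ increase linearly from $0$ to $1$ along the $i$th path, equal $1$ on the pendant vertices at $v_i$, and vanish elsewhere. Put $g_i=d^{-1/2}\mathbf D^{1/2}(\phi_i-c_i\mathbf 1)$, with the constant $c_i$ chosen so that $g_i\in\mathcal H$. Then $\|g_i\|^2=1/(dl)$, and $\langle g_i,x_{v_jv_0}\rangle=\mathbf I_{\{i=j\}}$ for $i,j\ge1$. Each of these $m$ pair vectors therefore has squared span at least $dl$, and so

$$P_m\ge m\rho d/4 .$$

By Theorem 1, every learner has worst-case error at least $\frac B{64}\sqrt{\rho d/m}$ in either model. By Corollary 1, the term of order $\rho d/(\lambda m)$ in Agarwal (2010, Corollary 1) is attained by the expected generalization gap at $\gamma=1$, whenever that bound is non-vacuous.

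## 6 Conclusion

For independent weighted preferences, the best guarantee on expected ranking error in terms of a competitor's hinge error and norm is $h+B\sqrt{Q_m}/m$, up to constant factors, on every graph. The graph ranking algorithm attains it. The room for improvement lies in the analysis, where the kernel diagonal $\kappa$ should be replaced by $Q_m/m$. For the unnormalized Laplacian of a connected undirected graph, this is equivalent to $T_m/m$.

Three questions remain. First, we do not know whether the square-root logarithmic factor is needed when the coefficient of $h$ is exactly $1$. Second, for real-valued labels our bounds match up to constants when $P_m\asymp Q_m$, but in general only up to $O(\sqrt{\log m})$. Our upper bound there uses disjoint pairs, and does not cover the algorithm run on all $\binom m2$ pairs. Third, we have not proved high-probability versions of the upper bounds.

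## Appendix A: Proof of Lemma 1

We first prove a quadratic version of the lemma. It uses sampling proportional to squared volume (Deshpande et al. 2006), in the form of a determinantal process. For a Gram matrix $\mathbf Z$, the numbers $\det\mathbf Z_F/\det(\mathrm{Id}+\mathbf Z)$ form a probability distribution on index sets $F$. Under this distribution, $\Pr(i\in F)=(\mathbf Z(\mathrm{Id}+\mathbf Z)^{-1})_{ii}$ (Kulesza and Taskar 2012, Sect. 2).

**Lemma 3** *Let $\omega_i>0$ and $\langle g_i,x_i\rangle=1$ for all $i$ in a finite set $I$, and put*

$$a_i=\omega_i\|g_i\|^2+\sum_{j\in I\setminus\{i\}}\frac{\omega_i}{\omega_j}\langle g_i,x_j\rangle^2 .$$

*Then $Q(I)\ge\sum_{i\in I}\omega_i/(1+a_i)^2$.*

*Proof* Draw $F$ as above, using the Gram matrix of the vectors $z_i=x_i/\sqrt{\omega_i}$. Let $C$ be the operator $g\mapsto g+\sum_j\langle g,z_j\rangle z_j$. By the Cauchy–Schwarz inequality,

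$$\Pr(i\in F)=\langle z_i,C^{-1}z_i\rangle\ge\frac{\langle g_i,z_i\rangle^2}{\langle g_i,Cg_i\rangle}=\frac1{1+a_i}.$$

Let $s_i$ be the squared distance from $z_i$ to the linear hull of $\{z_j:j\in F\setminus\{i\}\}$. Adding $i$ to $F\setminus\{i\}$ multiplies the Gram determinant by $s_i$. Given $F\setminus\{i\}$, the probability that $i\in F$ is therefore $q_i=s_i/(1+s_i)\le s_i$. Consequently,

$$\mathbf E\big[\mathbf I_{\{i\in F\}}\sigma_i(F)^2\big]=\omega_i\mathbf E[q_is_i]\ge\omega_i(\mathbf Eq_i)^2\ge\frac{\omega_i}{(1+a_i)^2}.$$

Sum over $i$. □

*Proof of Lemma 1* Write $\beta_{ij}=|\langle g_i,x_j\rangle|$ and $\Omega=\sum_ip_i\omega_i$. Form a random set $I'$ by including each $i$ independently with probability $p_i/4$. Call $j\in I'$ *blocked* if $\omega_i\beta_{ij}>4\omega_j$ for some $i\in I'\setminus\{j\}$. Then

$$\mathbf E\sum_{j\text{ blocked}}\omega_j\le\sum_i\sum_{j\ne i}\frac{p_ip_j}{16}\cdot\frac{\omega_i\beta_{ij}}4\le\frac\Omega{64}.$$

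Apply Lemma 3 to the unblocked members of $I'$. Two distinct such members satisfy $(\omega_i/\omega_j)\beta_{ij}^2\le4\beta_{ij}$. Hence $a_i\le b_i$, where

$$b_i=\omega_i\|g_i\|^2+4\sum_{j\in I'\setminus\{i\}}\beta_{ij}.$$

It follows that

$$Q(I)\ge\sum_{i\in I'}\frac{\omega_i}{(1+b_i)^2}-\sum_{j\text{ blocked}}\omega_j .$$

The variable $b_i$ is independent of the event $i\in I'$, and $\mathbf Eb_i\le1$ by hypothesis. Taking expectations and using Jensen's inequality gives $Q(I)\ge\Omega/16-\Omega/64=3\Omega/64$. □

## Appendix B: Proof of Theorem 4(a)

For a pair $e=(u,v)$ write $x_e=x_{uv}$, so that $\|x_e\|^2=\mathrm{res}(e)$. The facts about electrical networks used below can be found in Lyons and Peres (2016).

*Lower bound.* Fix $S$ with $2\le|S|\le m+1$. The Schur complement of $\mathbf L$ onto $S$ is the Laplacian of a connected graph on $S$, with conductances $c_e$ and the same effective resistances. Its quadratic form is the least energy of an extension to $V$. Therefore

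$$\sum_ec_e\langle f,x_e\rangle^2\le\|f\|^2\qquad\text{for all }f\in\mathcal H. \tag{10}$$

By Kirchhoff's theorem, $c_e\,\mathrm{res}(e)$ is the probability that $e$ lies in the weighted random spanning tree of this graph. Hence $c_e\,\mathrm{res}(e)\le1$ and $\sum_ec_e\,\mathrm{res}(e)^2\ge\mathrm{mst}(S)$.

We sample by effective resistance, following the idea of Spielman and Srivastava (2011). Include each $e$ in $I$ independently with probability $c_e\,\mathrm{res}(e)$. Apply Lemma 3 with $\omega_e=\mathrm{res}(e)$ and $g_e=x_e/\mathrm{res}(e)$. By (10),

$$\mathbf E[a_e\mid e\in I]\le1+\mathrm{res}(e)\sum_{e'}c_{e'}\langle g_e,x_{e'}\rangle^2\le2 .$$

Jensen's inequality gives $\mathbf E\,Q(I)\ge\mathrm{mst}(S)/9$.

The pair vectors of $S$ lie in a space of dimension at most $m$, so any subfamily has at most $m$ members of positive span. Thus $Q(I)\le Q_m$, and $Q_m\ge T_m/9$.

*Upper bound.* Take a linearly independent family of at most $m$ pairs whose spans satisfy $\sum_e\sigma_e^2=Q_m$. We contract its pairs one scale at a time, and show that each contraction shortens a tree joining the remaining endpoints. For $j\in\mathbb Z$ put

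$$F_j=\{e:2^j\le\sigma_e^2<2^{j+1}\},\qquad k_j=|F_j|,\qquad n_j=\sum_{i\ge j}k_i .$$

Let $\Pi_j$ be the orthogonal projection onto the complement of the pair vectors in $\bigcup_{i<j}F_i$. Put $\mathrm{res}_j(u,v)=\|\Pi_jx_{uv}\|^2$. By Dirichlet's principle, this is the effective resistance after the two endpoints of each of those pairs are identified. It is therefore a pseudo-metric on $V$, and $\mathrm{res}_{j+1}\le\mathrm{res}_j$.

Consider trees whose vertices lie in $V$ and whose edges are arbitrary pairs. Let $\Lambda_j$ be the least $\mathrm{res}_j$-weight of such a tree containing all endpoints of $\bigcup_{i\ge j}F_i$, with $\Lambda_j=0$ if there are none. The endpoints can be covered by two sets of size at most $m+1$ that share a vertex. Hence $0\le\Lambda_j\le2T_m$.

If $k_j=0$ then $\Lambda_{j+1}=\Lambda_j$. We claim that otherwise

$$\Lambda_j-\Lambda_{j+1}\ge\frac{2^jk_j^3}{16\mathrm e^2n_j^2}. \tag{11}$$

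Write $k=k_j$. Among the trees attaining $\Lambda_j$, choose $\mathcal T$ with the fewest vertices. By the triangle inequality, each of its vertices that is not a required endpoint has degree at least $3$. There are at most $2n_j$ required endpoints, so $\mathcal T$ has $s\le4n_j$ edges.

Orient these edges. For $e\in F_j$, summing along the tree path between the endpoints of $e$ gives $x_e=\sum_{t\in\mathcal T}A_{et}x_t$. The $k\times s$ matrix $A$ is a network matrix, so all its minors lie in $\{0,\pm1\}$ (Schrijver 1986, Chap. 19). Taking exterior products,

$$\bigwedge_{e\in F_j}\Pi_jx_e=\sum_{Y\subseteq\mathcal T,\ |Y|=k}\det(A_Y)\bigwedge_{t\in Y}\Pi_jx_t .$$

By Gram–Schmidt orthogonalization, the left side has norm at least $\prod_{e\in F_j}\sigma_e\ge2^{jk/2}$. By the triangle and Hadamard inequalities, some $Y$ with $\det A_Y\ne0$ therefore satisfies

$$\prod_{t\in Y}\mathrm{res}_j(t)\ge2^{jk}\binom sk^{-2}.$$

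Since $\binom sk\le(4\mathrm en_j/k)^k$, the inequality of arithmetic and geometric means gives

$$\sum_{t\in Y}\mathrm{res}_j(t)\ge k\,2^j\Big(\frac k{4\mathrm en_j}\Big)^2 .$$

Because $A_Y$ is invertible, the signed incidence vectors of $(\mathcal T\setminus Y)\cup F_j$ generate the same space as those of $\mathcal T$. These pairs thus form a tree on the same vertices. Under $\mathrm{res}_{j+1}$, the pairs of $F_j$ have weight zero and no other weight has increased. This proves (11).

Summing (11) gives $\sum_{j:k_j>0}2^jk_j^3/n_j^2\le32\mathrm e^2T_m$. Put $X=\sum_j2^jk_j$, so that $\sum_{j\in\mathbb Z}2^jn_j=2X$. Hölder's inequality gives

$$X^3\le\Big(\sum_{j:k_j>0}\frac{2^jk_j^3}{n_j^2}\Big)\Big(\sum_j2^jn_j\Big)^2\le128\mathrm e^2T_mX^2 .$$

Hence $Q_m\le2X\le256\mathrm e^2T_m\le2000\,T_m$. □

## Appendix C: Proofs of (9) and Theorem 4(b)

Let $x_1,x_2,\dots$ be a linearly independent family of at most $m$ pair vectors, with spans $\sigma_1\ge\sigma_2\ge\cdots$ satisfying $\sum_k\sigma_k^2=Q_m$. We first show that for each index $k$ and each subspace $U$ of dimension at most $k/2$,

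$$\max_{i\le k}\mathrm{dist}(x_i,U)\ge\sigma_k/2. \tag{12}$$

Let $g_1,\dots,g_k$ be the dual basis of $x_1,\dots,x_k$, so that $\|g_i\|\le1/\sigma_k$. Let $\Pi$ project orthogonally onto the intersection of $U^\perp$ with the linear hull of $x_1,\dots,x_k$. This intersection has dimension at least $k/2$. Therefore

$$\frac k2\le\operatorname{tr}\Pi=\sum_{i\le k}\langle g_i,\Pi x_i\rangle\le\frac k{\sigma_k}\max_{i\le k}\mathrm{dist}(x_i,U),$$

which is (12).

*Proof of (9)* Fix a vertex $o$, and put $j=\lfloor k/2\rfloor+1\le k$. Choose $v_1,\dots,v_j$ to maximize the volume spanned by $x_{v_1o},\dots,x_{v_jo}$; this volume is positive. For each $i$, let $U$ be the linear hull of the $j-1$ chosen vectors other than $x_{v_io}$. By maximality, $\mathrm{dist}(x_{v_io},U)=\max_v\mathrm{dist}(x_{vo},U)$.

Since $x_{uv}=x_{uo}-x_{vo}$, inequality (12) shows that this distance is at least $\sigma_k/4$. Hence $P_m\ge j\sigma_k^2/16\ge k\sigma_k^2/32$. Sum the bounds $\sigma_k^2\le32P_m/k$ over $k$. □

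*Proof of Theorem 4(b)* If $G$ is regular, then $\widetilde{\mathbf L}^+=d\,\mathbf L^+$ and part (a) applies.

In general, each $f\in\mathcal H$ has the form $\mathbf D^{1/2}\phi$, where $\sum_vd_v\phi(v)=0$ and $\|f\|^2=\phi^T\mathbf L\phi$. In particular, $(\phi(u)-\phi(v))^2\le\mathrm{res}(u,v)\|f\|^2$. A nonzero $\phi$ takes both signs, so $f(v)^2\le dT_1\|f\|^2$ for every $v$. This gives $\sigma_1^2\le4dT_m$.

For $k\ge2$, choose $j=\lfloor k/2\rfloor\ge k/3$ centers, each as far as possible from the previous ones in the resistance metric. Let $\theta$ be the largest distance from a vertex to its nearest center. The centers and a farthest vertex are pairwise at least $\theta$ apart, so $j\theta\le T_m$.

Let $U$ be generated by the columns of $\mathbf K$ at the centers. A unit vector $f\perp U$ vanishes at the centers, so $f(v)^2\le d\theta$ for all $v$. Every pair vector is therefore within distance $2\sqrt{d\theta}$ of $U$. By (12), $\sigma_k^2\le16d\theta\le48dT_m/k$. Sum over $k$. □
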